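# How Much Causal Structure Can Survive a Random Split into Two Overlapping Variable Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm cSAT+ combines the independence models of overlapping datasets into a Pairwise Causal Graph (PCG). It was evaluated by splitting the $n$ variables of a Bayesian network at random, so that $k$ are shared by two datasets and each of the other $m\ge2$ belongs to only one. We determine, up to a constant factor, the best outcome that any Bayesian network can achieve in this experiment. We assume exact independence information, and candidate models may have latent confounders but no selection bias.

Call a pair of variables *lost* if the PCG says less about it than a dataset over all variables would, and let $\rho=m(m-1)/((k+1)(k+2))$. Every DAG loses at least $\rho/2$ pairs in expectation. For every sufficiently large $n$, we construct one DAG of maximum degree at most six that loses $O(\rho)$ pairs for all $k$. With any fixed percentage of overlap, its expected loss is therefore bounded independently of $n$. If the shared variables may be chosen, a constant number of them determine its Markov equivalence class for almost every split of the rest. The constants in the construction are very large.

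# 1 Introduction

## 1.1 Motivation

Two datasets can carry information about variables that they never measure together. Triantafillou [11] measures this effect by splitting benchmark networks at random into two overlapping variable sets. She compares the integrated result with the structure learned from all variables. The experiments suggest that little is lost when the non-overlapping variables are a small part of the whole.

We ask how far such results can be improved. How small can the overlap be, and how little can be lost, if the network is as favorable as possible?

If one percent of the variables are shared, almost a quarter of $n^2$ pairs are never measured together, and almost half of the true edges join such pairs. One might expect the loss to grow with $n$, as it does for a directed path. We show that it need not.

- **Lower bounds.** Every DAG loses at least $\rho/2$ pairs in expectation (Theorem 3.2.1). For $k\ge1$ this is of order $(m/k)^2$. For $m\le n/2$, a bound of the same order holds even when the true model has latent confounders (Theorem 3.3.1).
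- **A matching network.** For large $n$, one bounded-degree DAG attains this order for every $k$ (Theorem 5.1.1). For almost every split in which its $O(1)$ sinks are shared, it is identified up to Markov equivalence.
- **The inference rate.** For large $n$ and $1\le k\le n/2$, the best expected inference rate of a DAG, as defined in [11], is $1-\Theta(1/k^2)$ (Corollary 5.2.1). It depends on the number of shared variables, not their proportion.

The lower bounds apply to every sound method that uses only the independence relations of the two datasets.

## 1.2 Related Work

ION [10] enumerates the structures that fit overlapping datasets. cSAT+ [11] and COmbINE [12] summarize them through satisfiability queries. Tsamardinos, Triantafillou and Lagani [13] use four-variable patterns to predict dependencies between variables never measured together. Nair et al. [6] vary the overlap in simulations with up to 25 variables and find that it is the main factor in the size of the solution set.

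On the theoretical side, Mayo-Wilson [5] shows that many small studies can miss causal facts that one large study would reveal. Schkoda et al. [8] give criteria for the edge between the two private variables when $m=2$. For undirected Gaussian models, Vinci, Dasarathy and Allen [14] give conditions for recovering a superset of the edges between variables never observed jointly. We know of no earlier matching bounds for random splits, and no earlier family of networks whose loss stays bounded when a fixed fraction of the variables is private.

Three of our devices have precedents. Copying part of a DAG is the idea behind twin networks [1]. Lemma 4.1.1 uses the switching argument of Erdős and Sachs [2]. Aligning two sequences by an index pattern is familiar from codes for insertions and deletions [3].

# 2 Maximal Ancestral Graphs

This chapter collects the known facts that we use.

## 2.1 Basic Definitions

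Mixed graphs have directed and bidirected edges and no directed cycles. "Separated" and "connected" refer to m-separation. A *maximal ancestral graph* (MAG) has no bidirected edge between a vertex and one of its ancestors, and every non-adjacent pair in it can be separated. The *partial ancestral graph* (PAG) of a MAG shows the adjacencies and edge marks common to its Markov equivalence class, with circles for the other marks. A *sink* is a vertex without children.

Two vertices are connected given $Z$ if and only if some walk between them has all its collider occurrences in $Z$ and all its non-collider occurrences outside $Z$ [4]. Every vertex of a connecting walk or path is an ancestor of an endpoint or of a member of $Z$. Hence separations within a set depend only on the subgraph induced by its ancestors. A *trek* is a walk without colliders.

## 2.2 Marginalization and Markov Equivalence

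**Proposition 2.2.1** [4, 7]. *Let $H$ be a mixed graph.*

1. *For every subset of its vertices, some MAG on that subset has the same separations within it as $H$.*
2. *Two vertices cannot be separated in $H$ if and only if they are joined by an inducing path: a path whose interior vertices are all colliders and ancestors of an endpoint.*
3. *The following projection of a vertex $a$ preserves the separations among the other vertices. For every child $c$ of $a$, add $p\to c$ for each parent $p$ of $a$, and add $c'\leftrightarrow c$ for each child or spouse $c'\ne c$ of $a$. Then delete $a$.*

A path $\langle\theta,q_1,\dots,q_r,a,b\rangle$ with $r\ge1$ is *discriminating for $a$* if $\theta$ is not adjacent to $b$ and every $q_j$ is a collider and a parent of $b$.

**Proposition 2.2.2.**

1. [9] *Two MAGs with the same triangle-free skeleton and the same unshielded colliders are Markov equivalent.*
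2. [15] *Changing $a\to b$ to $a\leftrightarrow b$ in a MAG gives a Markov equivalent MAG if the following three conditions hold:*
   - *there is no other directed path from $a$ to $b$;*
   - *every parent of $a$ is a parent of $b$, and every spouse of $a$ is a parent or spouse of $b$;*
   - *no discriminating path for $a$ ends in $a,b$.*

# 3 Lower Bounds

We define the experiment and show that every network loses some pairs in it.

## 3.1 Problem Definition

The true model is a MAG $G$ on a set $V$ of $n$ variables. A *split* partitions $V$ into a shared set $S$ and private sets $A$ and $B$. The datasets measure $O_1=S\cup A$ and $O_2=S\cup B$. A MAG on $V$ is *consistent* if it has the same separations as $G$ within $O_1$ and within $O_2$.

**Definition 3.1.1 (Pairwise Causal Graph [11]).** *A pair has a solid edge in the PCG if it is adjacent in all consistent MAGs, no edge if it is adjacent in none, and a dashed edge otherwise. An endpoint shows its mark if all consistent MAGs containing the edge agree on it, and a circle otherwise.*

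Every MAG equivalent to $G$ is consistent. So the PCG never says more than the PAG of $G$, whose edges we regard as solid.

**Definition 3.1.2 (Loss).** *A pair is lost if its entries in the PCG and in the PAG of $G$ differ. The number of lost pairs is $\Lambda$.*

In particular, every dashed edge is lost.

Fix $0\le k\le n-2$ and put $m=n-k$. In a *random split*, $S$ is a uniform $k$-subset of $V$, and independent fair coins assign the other variables to $A$ or $B$. The experiments in [11] require $A$ and $B$ to be non-empty. Since $\Lambda=0$ otherwise, conditioning on this changes $\mathbb E\Lambda$ by a factor of at most two. Put

$$\rho=\frac{m(m-1)}{(k+1)(k+2)}.$$

**Problem 1.** *How small can $\mathbb E\Lambda$ be for a DAG on $n$ variables?*

**Lemma 3.1.1.** *Fix an order of $V$, and let $T$ be its longest final segment of private variables. Then $\mathbb E\binom{|T|}{2}=\rho$.*

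**Proof.** Place $k$ shared and $m$ private tokens in uniformly random order. Two given private tokens both follow all shared ones with probability $2/((k+1)(k+2))$. Sum over the $\binom m2$ pairs. ∎

## 3.2 Bayesian Networks

**Theorem 3.2.1.** *For every DAG $G$, a random split leaves at least $\rho/2$ dashed edges in expectation. If $k\ge1$, then $\Pr(\Lambda=0)\le 3k/n$.*

**Proof.** Take $T$ as in Lemma 3.1.1, for a topological order. We show that every pair $a\in T\cap A$, $b\in T\cap B$ is dashed.

Form a DAG $H$ from $V\setminus T$ and two copies $T^1,T^2$ of $T$, each attached to $V\setminus T$ as in $G$. Identify the variables of $T\cap A$ with their copies in $T^1$, and those of $T\cap B$ with their copies in $T^2$. The other copies are latent.

The set $(V\setminus T)\cup T^i$ contains $O_i$, is closed under ancestors, and induces a copy of $G$. So the marginal MAG of $H$ on $V$ is consistent. In it, $V\setminus T$ separates $a$ from $b$.

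Now add a latent common parent of $a$ and $b$. For each $i$, it has only one child among the ancestors of $O_i$, so the marginal MAG is still consistent. In this MAG, $a$ and $b$ are adjacent.

Each pair in $T$ is divided between $A$ and $B$ with probability $1/2$, which gives the first claim. If $k\ge1$, then $\Pr(|T|=j)\le k/n$ for every $j$. Hence $T$ misses $A$ or $B$ with probability at most $(k/n)(1+\sum_{j\ge1}2^{1-j})=3k/n$. ∎

Simple networks can do much worse. Let $G$ be a directed path with $n\ge3$. Within a maximal run of private variables, every interleaving of the $A$-variables with the $B$-variables is consistent. In a run of length at least three, every $A$–$B$ pair is therefore dashed. A run consisting of one such pair makes a neighboring edge dashed. Counting as in Lemma 3.1.1 gives $\mathbb E\Lambda\ge\binom m2/(k+2)=(k+1)\rho/2$.

## 3.3 Causal Insufficiency

When $G$ has bidirected edges, an inducing path may keep the two copies above adjacent. A different argument covers this case.

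**Theorem 3.3.1.** *Every MAG $G$ on $n\ge2$ variables has a pair $a,b$ such that the PCG has a dashed edge whenever $a$ and $b$ are not measured together. Consequently*

$$\Pr(\Lambda\ge1)\ge\frac{m(m-1)}{2n(n-1)},$$

*which is at least $\rho/8$ when $m\le n/2$.*

**Proof.** We may assume that $G$ has the fewest directed edges in its equivalence class. It suffices to find $a,b$ and a mixed graph $H$ that agrees with $G$ on the separations within $V\setminus\{a\}$ and within $V\setminus\{b\}$, but whose MAG has a different skeleton. Let $b$ be a sink of $G$.

Suppose first that $b$ has no parents. A sink $a$ of $G-b$ is then a sink of $G$. Obtain $H$ by adding $a\leftrightarrow b$ if it is absent and deleting it otherwise. This preserves the required separations.

The graph without this edge has no inducing path from $a$ to $b$. Indeed, the second vertex of such a path would be an ancestor of $a$ that receives an arrowhead from $a$. So the skeletons differ.

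Suppose now that $b$ has parents, and let $a$ be the last of them in a topological order. Obtain $H$ from $G$ as follows:

- delete $a\to b$;
- add $p\to b$ for every parent $p$ of $a$;
- add $c\leftrightarrow b$ for every child or spouse $c\ne b$ of $a$.

The vertex $b$ is still a sink and $H-b=G-b$. Projecting out $a$ gives the same graph from $H$ as from $G$. So the required separations agree.

Assume that the MAG of $H$ has the skeleton of $G$. We check the conditions of Proposition 2.2.2(2) for $a\to b$. The first holds by the choice of $a$. The second holds because all parents and spouses of $a$ are adjacent to the sink $b$, and $G$ is ancestral. For the third, a discriminating path $\langle\theta,q_1,\dots,q_r,a,b\rangle$ would give an inducing path $\langle\theta,q_1,\dots,q_r,b\rangle$ in $H$, ending in $q_r\leftrightarrow b$. This would make $\theta$ and $b$ adjacent.

Thus $a\to b$ can be made bidirected, contrary to the choice of $G$.

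The displayed bound is the probability that $a$ and $b$ fall into different private sets. For $m\le n/2$, we have $(k+1)(k+2)\ge n^2/4$. ∎

# 4 A Network with Optimal Loss

The network consists of a constant number of long directed paths, tied together by common causes. We show that these ties permit only one interleaving of the two datasets along each path, up to its last shared variable. Throughout, $n$ is sufficiently large.

## 4.1 Construction

**Lemma 4.1.1.** *Two disjoint paths with $\mu\ge2^{g+2}$ vertices each can be joined by a perfect matching so that every cycle has length at least $g$.*

**Proof.** Take a largest matching with this property. Suppose that $x$ on the first path and $y$ on the second are unmatched. Fewer than $2^g$ vertices lie within distance $g-1$ of $x$, and likewise for $y$.

By maximality, every unmatched vertex of the second path lies within this distance of $x$. So there are more than $2^{g+1}$ matching edges. One of them, $x'y'$, has both ends at distance at least $g$ from both $x$ and $y$.

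Replace $x'y'$ by $xy'$ and $x'y$. A new cycle contains an old path from $\{x,y\}$ to $\{x',y'\}$, or an old path from $x'$ to $y'$ other than the removed edge. These paths have length at least $g$ and $g-1$, respectively. The larger matching therefore has the property too, a contradiction. ∎

Set

$$D=2^{13},\qquad K=12D+2,\qquad \ell=6\lceil24\ln n\rceil,\qquad \beta=5\ell+1.$$

The network has $2K$ disjoint directed paths, called *chains*: left chains $L_j$ and right chains $R_j$, for $j\in\mathbb Z_K$. Each has $N$ vertices, at positions $0,\dots,N-1$.

Every other vertex is a *link*. A link has no parents and exactly two children, one on a left chain and one on a right chain. For chains $X,Y$ on opposite sides, $G[X,Y]$ is the skeleton formed by these chains and the links joining them. We call $L_j$ and $R_j$ *partners*, and write $X^*$ for the partner of $X$.

**Lemma 4.1.2.** *There is such a DAG $G=G_n$ on exactly $n$ vertices, with $N\ge n/(5K)$ and the following properties.*

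- **(N1)** *Partners share exactly one link. Its children are their first vertices.*
- **(N2)** *Every vertex of a chain $X$ has a designated parent, its* own link, *whose other child lies in the first half of a chain other than $X^*$. A vertex in a second half has no further link as a parent, and no vertex has more than four.*
- **(N3)** *Two distinct links joining $X$ and $Y$ meet $X$ at positions whose difference is at least $D$ and lies outside $[\beta,2\beta]$.*
- **(N4)** *Every cycle in $G[X,Y]$ has length greater than $20\ell$.*

**Proof.** Let $N$ be the largest multiple of $6\beta D$ with $4KN+K\le n$. Divide the positions $z$ of a chain into $6D$ *long classes* according to

$$(\lfloor z/\beta\rfloor\bmod3,\ \ z\bmod2D).$$

Divide the positions of its first half into $3D$ *short classes* according to

$$(\lfloor z/\beta\rfloor\bmod3,\ \ z\bmod D).$$

Since $3\beta$ is odd, the Chinese remainder theorem shows that every class has $\mu=N/(6D)$ members.

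For every $j$ and $s=1,\dots,6D$, match long class $s$ of $L_j$ with short class $\lceil s/2\rceil$ of $R_{j+s}$. Do the same with $L$ and $R$ exchanged. Use Lemma 4.1.1 for each matching, treating a class as a path in its natural order. Each matched pair receives a link, which is the own link of its member in the long class. No pair of chains receives two matchings.

Add the $K$ links of (N1). There remain $r=n-4KN-K=O(\log n)$ vertices. Use them as links between the still unjoined chains $L_0$ and $R_{6D+1}$, at positions $3\beta,6\beta,\dots,3r\beta$ on both. These positions lie in the first halves.

Properties (N1)–(N3) follow directly. For a matched pair of chains, at least half of the edges of any cycle in Lemma 4.1.1 are path edges. Each corresponds to at least $D$ chain edges. So cycles have length at least

$$\tfrac D2(\lfloor\log_2\mu\rfloor-2)=4096\log_2n-O(1)>20\ell.$$

Cycles in $G[L_0,R_{6D+1}]$ have length at least $6\beta>20\ell$, and the remaining pairs have no cycles. ∎

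By (N2), the maximum degree of $G$ is at most six.

## 4.2 Cells and Clusters

Fix $i\in\{1,2\}$ and delete every chain edge that leaves a vertex of $O_i$. The pieces of a chain are its *$i$-cells*. The connected components left in $G[X,Y]$ are its *$i$-clusters*. Only the last vertex of a cell can belong to $O_i$.

**Lemma 4.2.1.** *Fix any $S$, and assign the other variables by fair coins. For every integer $t\ge32$, the $i$-cluster of a given vertex of $G[X,Y]$ has more than $3t$ vertices with probability at most $e^{-t/8}$.*

**Proof.** Contract each link of $G[X,Y]$ and its two children to a *junction*. Junctions have degree at most four and, by (N3), mutual distance at least $D$. Other vertices have degree at most two. Edges are deleted independently, each with probability at least $1/2$.

Explore the cluster by examining, one at a time, the edges touching the part found so far. If this ends in fewer than $t$ steps, the original cluster has at most $3t$ vertices.

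Otherwise, the part found after $t$ steps has a spanning tree of at most $t$ retained edges. A tour around this tree shows that it contains $J\le1+2t/D$ junctions. By summing degrees, at most $2+2J$ non-tree edges touch it. So at most $4+4t/D\le t/4$ of the $t$ examined edges were deleted. Hoeffding's inequality bounds the probability of this by $e^{-t/8}$. ∎

Call a split *good* if

- **(G1)** every chain has a shared vertex in its second half, and
- **(G2)** every cluster has at most $\ell$ vertices.

Taking $t=\ell/3$ in Lemma 4.2.1 gives, for every $S$,

$$\Pr(\text{(G2) fails}\mid S)\le 2Kn\cdot n^{-6}\le n^{-4}.\tag{1}$$

For the rest of this chapter, fix a good split. By (N4), every cluster is a tree. In particular, two $i$-cells are joined by at most one link. For a chain vertex $c$, let $Z_i(c)$ be the set of $O_i$-vertices before $c$ on its chain.

**Lemma 4.2.2.** *Let $c\in X$ and $d\in Y$ be $O_i$-vertices on different chains, and let $Q\subseteq O_i$ be a set of links. Suppose that $c,d$ are connected in $G$ given $Z_i(c)\cup Z_i(d)\cup Q$.*

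*Then $X,Y$ are on opposite sides, and $c,d$ lie in one $i$-cluster of $G[X,Y]$. The path $P_i(c,d)$ between them in this cluster avoids $Q$. It contains no vertex after $c$ on $X$ or after $d$ on $Y$.*

**Proof.** The chain vertices of a connecting path are ancestors of $c$ or $d$, so the path lies in $G[X,Y]$. If it uses a chain edge out of $z$, then $z$ is a non-collider before $c$ or $d$. Hence $z\notin O_i$, and the edge was not deleted. Links are non-colliders, so the path avoids $Q$. ∎

## 4.3 Recovering the Chains

The *anchor* $t_X$ of a chain $X$ is its last shared vertex. The vertices up to and including $t_X$ form the *core* of $X$. By (G1), the core contains the first half. Later vertices and their own links are called *loose*. By (N2), every other link has both children in cores.

Fix a consistent MAG $M$. A *bridge* is a trek in $M$ between two distinct core vertices that is either a bidirected edge or has a non-empty interior consisting of links.

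**Lemma 4.3.1.** *The following hold in $M$.*

1. *No vertex of a chain $X$ is an ancestor of a link or of another chain's anchor.*
2. *The core of $X$ forms a directed path ending at $t_X$. Its order agrees with the true order on each $O_i$. The loose vertices of $X$ are proper descendants of $t_X$.*
3. *There is no further edge, and no bridge, between two vertices of the same core.*

**Proof.** (1) Let $\sigma(v)$ be the set of chains whose anchor equals $v$ or is joined to $v$ by a trek. Anchors are shared, so $\sigma$ is the same in $G$ and $M$. If $v$ is an ancestor of $w$ in $M$, then $\sigma(v)\subseteq\sigma(w)$.

For $v\in X$, properties (N1) and (N2) show that $\sigma(v)$ contains $X$ and two chains of the opposite side. For a link, $\sigma$ has at most two members. For an anchor $t_Y$, the only chain of $Y$'s side in $\sigma(t_Y)$ is $Y$. This rules out the inclusion in each case.

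(2) Put $t^*=t_{X^*}$. Suppose that $v$ precedes $w$ on $X$ and that both lie in one dataset. By (N1), $t^*$ and $w$ are marginally connected in $G$ and are separated by $\{v\}$. The same holds in $M$. So $v$ lies on every trek from $t^*$ to $w$, and is an ancestor of one of them. By (1), it is an ancestor of $w$. This proves the claims about order and loose vertices.

Take a collider-free path $\pi$ from $t^*$ to $t_X$ in $M$. It contains the whole core of $X$. No core vertex of $X$ is an ancestor of $t^*$, so $\pi$ enters the first of them with an arrowhead and is directed from there on. Every vertex of this final segment is a descendant of a chain vertex and an ancestor of $t_X$. By (1) and acyclicity, it belongs to the core of $X$.

(3) A further edge would be directed along $\pi$. It would give a trek from $t^*$ to $t_X$ that skips a core vertex.

A bridge has arrowheads at both ends, by (1). Suppose that one joins $v$ to a later core vertex $w$ of $\pi$. Follow $\pi$ to $v$, take the bridge, and follow $\pi$ from $w$. This walk connects $t^*$ and $t_X$ given $\{v\}$, a contradiction. ∎

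Call the order in (2) the *$M$-order*. The proper ancestors in $M$ of a core vertex are its predecessors in this order, together with some links. Hence every edge between different cores is bidirected, and so is a bridge.

For a core vertex $v$, let $h_i(v)$ be the first $O_i$-vertex at or after $v$ in the true order. Let $h_i'(v)$ be the first such vertex in the $M$-order.

**Lemma 4.3.2.** *The following hold for each $i$.*

1. *Suppose that a link $u\in O_i$ is joined in $M$ to a core vertex $v$ by a trek whose interior vertices are links. Then $u$ has a child in $G$ in the $i$-cell of $h_i'(v)$.*
2. *If a bridge joins $v$ and $w$, then the path $P_i(h_i'(v),h_i'(w))$ of Lemma 4.2.2 exists. Each of its links that belongs to $O_i$ lies on the bridge.*
3. *If a link $u$ has core children $x,y$ in $G$, then some bridge has ends $v,w$ with $h_i'(v)=h_i(x)$ and $h_i'(w)=h_i(y)$.*

**Proof.** (1) Extend the trek along the $M$-order to $c=h_i'(v)$. It avoids $Z_i(c)$, so $u$ and $c$ are connected given $Z_i(c)$ in $M$, and hence in $G$. In $G$, the only possible connecting path runs from $u$ to a child on the chain of $c$, and then along that chain to $c$. This child lies in the cell of $c$.

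(2) Extend both ends of the bridge to $c=h_i'(v)$ and $d=h_i'(w)$. Let $Q$ contain the $O_i$-links not on the bridge. The resulting trek avoids $Z_i(c)\cup Z_i(d)\cup Q$. Apply consistency and Lemma 4.2.2.

(3) Put $c=h_i(x)$ and $d=h_i(y)$. The trek through $u$ connects them in $G$ given $Z_i(c)\cup Z_i(d)$. Take a connecting walk in $M$ given this set. Its vertices are $c$, $d$, their predecessors in the $M$-order, and links. The links are non-colliders.

Two successive chain vertices on this walk are equal, or joined by a bridge, or joined by an edge of the $M$-order. In the last case, the vertex that the edge leaves is a non-collider before $c$ or $d$. It is therefore outside $O_i$, and both ends of the edge have the same value of $h_i'$.

Applying $h_i'$ thus gives a sequence $c=c_0,\dots,c_s=d$ of $O_i$-vertices, none after $c$ or $d$. Consecutive members are the images of the ends of a bridge.

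By (2), the paths $P_i(c_j,c_{j+1})$ form a walk from $c$ to $d$ in their cluster. The cluster is a tree, so one of these paths contains $u$, and hence $x$ and $y$. Its ends are $O_i$-vertices at or after $x$ and $y$. They must therefore be $c$ and $d$, and the corresponding bridge is the required one. ∎

## 4.4 Aligning the Datasets

The $M$-order could still interleave the datasets incorrectly. We first use (N3) to bound the displacement, and then (N4) to remove it.

**Lemma 4.4.1 (coarse alignment).** *For every core vertex $v$, the distance $\delta(v)$ between the true positions of $h_1'(v)$ and $h_2'(v)$ is less than $9\ell$.*

**Proof.** Work on one chain $X$. Call a vertex *bridged* if it is an end of a bridge. We use three observations.

First, $\delta(t_X)=0$, and $\delta$ changes by at most $\ell$ in one step of the $M$-order. Indeed, each $h_i'$ stays fixed or advances by one cell.

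Second, among any three consecutive vertices in the $M$-order, one is bridged. Two of the three lie in a common $O_i$; call the later one $c$. Lemma 4.3.2(3), applied to the own link of $c$, gives a bridged vertex $v$ with $h_i'(v)=c$. It is one of the three.

Third, no bridged vertex $v$ has $\delta(v)\in[\beta+\ell,2\beta-\ell]$. Let its bridge lead to chain $Y$. For both values of $i$, Lemma 4.3.2(2) shows that the $i$-cell of $h_i'(v)$ contains a child of a link joining $X$ and $Y$. The distance between these two children lies outside $[\beta,2\beta]$, and differs from $\delta(v)$ by less than $\ell$.

Suppose that some vertex has $\delta\ge\beta+3\ell$, and take the last such vertex in the $M$-order. By the first observation it has two successors, and all three have $\delta\in[\beta+\ell,\beta+4\ell]$. Since $\beta+4\ell\le2\beta-\ell$, this contradicts the other two observations. Hence $\delta<\beta+3\ell\le9\ell$. ∎

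**Lemma 4.4.2 (exact alignment).** *The $M$-order is the true order. The bridges are exactly the paths $\langle x,u,y\rangle$ in which $u$ is a link with core children $x,y$ in $G$.*

**Proof.** *Step 1: every bridge determines a link.* Let a bridge join $v\in X$ and $w\in Y$, and write $P_i=P_i(h_i'(v),h_i'(w))$. Join the ends of $P_1$ and $P_2$ along $X$ and $Y$. By Lemma 4.4.1, this gives a closed walk in $G[X,Y]$ of length at most $20\ell$.

By (N4), its edges form a tree, so it uses each of them an even number of times. Thus $P_1$ and $P_2$ contain the same links.

Let $u$ be one of these links, with children $x\in X$ and $y\in Y$. Choose $j$ with $u\in O_j$. By Lemma 4.3.2(2), $u$ lies on the bridge. By Lemma 4.3.2(1), $x$ and $y$ lie in the $j$-cells of the ends of $P_j$. Since the cluster is a tree, $u$ is the only link of $P_j$, and therefore of both paths. Hence

$$h_i'(v)=h_i(x),\qquad h_i'(w)=h_i(y)\qquad(i=1,2).\tag{2}$$

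*Step 2: every link with core children arises in this way.* Apply Lemma 4.3.2(3) to such a link, with $i=1$. The resulting bridge determines a link that joins the same two $1$-cells. It is therefore the given link.

*Step 3: the orders agree.* On one core, list the pairs $(h_1(x),h_2(x))$ in the true order, and the pairs $(h_1'(v),h_2'(v))$ in the $M$-order. Both lists increase strictly in the product order, and they have the same length.

By Step 2, applied to own links, and equation (2), every pair of the first list occurs in the second. So the lists coincide. Each list determines its order, because a coordinate changes from one entry to the next exactly when it equals the vertex being passed. Hence $h_i'=h_i$.

*Step 4: the form of a bridge.* A core vertex $v$ is the earlier of $h_1(v)$ and $h_2(v)$. So (2) gives $v=x$ and $w=y$. By Lemma 4.3.2(1), any link $u'\in O_i$ on the bridge joins the same two $i$-cells as $u$, so $u'=u$. The bridge is therefore $\langle x,u,y\rangle$. Step 2 shows that all these paths occur. ∎

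Let $W$ be the set of vertices that are not loose.

**Proposition 4.4.3.** *On $W$, the graphs $M$ and $G$ have the same adjacencies and the same marks at chain vertices. Every link in $W$ is a non-collider in $M$ between its two children in $G$.*

**Proof.** Lemmas 4.3.1 and 4.4.2 give all the required edges and marks, and exclude other edges between core vertices. It remains to exclude other neighbors of a link $u\in W$. Name its children $x,y$ so that $u\to y$ in $M$.

Another core neighbor $v$ would give a forbidden bridge $\langle v,u,y\rangle$.

Suppose that $u$ is adjacent to a link $u'\in W$. Choose a core vertex $y'$ with $u'\to y'$ in $M$. If $y'\ne y$, then $\langle y,u,u',y'\rangle$ is a forbidden bridge. So $y'=y$. Then $u$ must be a collider on $\langle x,u,u',y\rangle$, since otherwise this is a forbidden bridge.

Choose $i$ with $u\in O_i$, and extend this path to $c=h_i(x)$ and $d=h_i(y)$. It connects them given $Z_i(c)\cup Z_i(d)\cup\{u\}$. This contradicts Lemma 4.2.2, because their path in the cluster passes through $u$. ∎

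## 4.5 The Lost Pairs

By Proposition 2.2.2(2), any one edge of $G$ out of a link can be made bidirected. Its mark at the link is therefore a circle in both the PAG and the PCG. Proposition 4.4.3 holds for every consistent $M$, so **no pair within $W$ is lost**.

Let $\tau$ be the number of loose chain vertices. For such a vertex $e$, write $t(e)$ for its anchor, $u(e)$ for its own link, and $y(e)$ for the other child of that link. For a chain vertex $z$, let $s(z)$ be the total size of the $2K$ clusters containing it, one for each dataset and opposite chain.

**Lemma 4.5.1.** *For a good split,*

$$\Lambda\le2\tau^2+5\sum_e\bigl(s(e)+s(t(e))+s(y(e))\bigr),$$

*where $e$ ranges over the loose chain vertices.*

*Moreover, $\Lambda=0$ if $e$ is the only loose chain vertex and the following vertices are shared: $u(e)$, $y(e)$, the own link of $t(e)$, and the chain predecessors of $t(e)$ and $y(e)$ where they exist.*

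**Proof.** There are $2\tau$ loose vertices, and so at most $2\tau^2$ pairs of them. Any other lost pair consists of a loose vertex and some $v\in W$ that are adjacent in some consistent $M$. Put $\hat v=v$ if $v$ is a core vertex. Otherwise, choose a core vertex $\hat v$ with $v\to\hat v$ in $M$. By (N2), each $\hat v$ arises from at most five vertices $v$.

If $v$ is adjacent to $u(e)\in O_i$, then Lemma 4.3.2(1) places $\hat v$ in the $i$-cell of $y(e)$.

If $v$ is adjacent to $e\in O_i$, extend this edge through $\hat v$ to a trek from $e$ to $d=h_i(\hat v)$. There are two cases.

- If $d$ is on another chain, the trek avoids $Z_i(e)\cup Z_i(d)$. Lemma 4.2.2 places $\hat v$ in a cluster of $e$.
- If $d$ is on the chain of $e$, then $d=t(e)$. Otherwise the trek would avoid $t(e)$, which separates $d$ from $e$ in $G$. So $\hat v$ is in the $i$-cell of $t(e)$.

These restrictions do not depend on $M$, and the bound follows.

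For the second claim, write $t,u,y$ for $t(e),u(e),y(e)$. The cells of $t$ and $y$ are now singletons. The shared link $u$ is marginally separated from every other link. So its only possible neighbors in $M$ are $y$ and $e$.

The vertex $e$ is a sink of $G$ with shared parents $t$ and $u$. These parents separate it from every other vertex, which excludes the first case above. They also exclude an edge from $e$ to the shared own link of $t$. So the only possible neighbors of $e$ are $t$ and $u$.

All three edges occur. By Lemma 4.3.1, $t$ is an ancestor of $e$ but not of $u$, so $t\to e$. Since $u$ and $e$ are connected given $\{t\}$, they are adjacent, with an arrowhead at $e$. A trek from $u$ to $y$ cannot pass from $u$ through $e$ to $t$. So $u$ and $y$ are adjacent, with an arrowhead at $y$. Thus no pair is lost. ∎

# 5 Results

## 5.1 The Optimal Loss

**Theorem 5.1.1.** *There is an absolute constant $C$ such that, for every sufficiently large $n$, the DAG $G_n$ has the following properties.*

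1. *For every $0\le k\le n-2$, a random split has $\mathbb E\Lambda\le C\rho$. Thus*
$$\frac{\rho}{2}\ \le\ \min_{G\text{ a DAG on }n\text{ vertices}}\mathbb E\Lambda\ \le\ C\rho.$$
2. *Let $S$ be any set containing the $2K$ sinks of $G_n$, and assign the other variables by fair coins. With probability at least $1-n^{-4}$, every consistent MAG is Markov equivalent to $G_n$.*

**Proof.** (1) Let $\tau_X$ be the length of the final run of private vertices on chain $X$, and put $\tau=\sum_X\tau_X$. Under (G1), this agrees with the earlier definition. Below, $C_1$ and $C_2$ are absolute constants.

Condition on $S$. If (G1) holds, this fixes the vertices $e,t(e),y(e)$ in Lemma 4.5.1. By Lemma 4.2.1, each $s(z)$ has bounded conditional expectation. By inequality (1), failure of (G2) contributes at most $n^2\cdot n^{-4}$ to the expected loss. Hence

$$\mathbb E[\Lambda\mid S]\le C_1\tau^2+n^{-2}.\tag{3}$$

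If (G1) fails, then $\tau\ge N/2\ge n/(10K)$. So (3) holds in that case too, for a suitable $C_1$.

Let $F$ consist of the $2K$ sinks and, for each sink, the at most five vertices that Lemma 4.5.1 lists when that sink is the only loose chain vertex. This set is fixed, and $|F|\le12K$. Let $\eta$ count the pairs of private vertices in $F$. There are three cases.

- If the largest $\tau_X$ is at least two, then $\tau^2\le16K^2\sum_X\binom{\tau_X}{2}$.
- If all $\tau_X\le1$ and $\eta\ge1$, then $\tau^2\le4K^2\eta$.
- If all $\tau_X\le1$ and $\eta=0$, then (G1) holds and $\tau\le1$. Lemma 4.5.1 gives $\Lambda=0$ whenever (G2) holds.

In every case,

$$\mathbb E[\Lambda\mid S]\le C_2\Bigl(\eta+\sum_X\binom{\tau_X}{2}\Bigr)+n^{-2}.$$

Lemma 3.1.1, for an order ending with the chain $X$, gives $\mathbb E\binom{\tau_X}{2}\le\rho$. Also,

$$n^{-2}\le\frac{m(m-1)}{n(n-1)}\le\rho,$$

and the middle term is the probability that a given pair is private. So $\mathbb E\eta\le72K^2\rho$. This proves the upper bound. The lower bound is Theorem 3.2.1.

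(2) Here (G1) holds and $W=V$. By inequality (1), the split is good with probability at least $1-n^{-4}$. The skeleton of $G_n$ has no triangles, so Propositions 4.4.3 and 2.2.2(1) give Markov equivalence. ∎

Together with Theorem 3.3.1, this makes the closing observation of [11] precise. As $n\to\infty$, some sequence of MAGs has $\Pr(\Lambda=0)\to1$ under random splits **if and only if $m/n\to0$**.

The choice of shared variables also matters. For a DAG with $k\ge1$ randomly chosen shared variables, Theorem 3.2.1 requires $k=\Omega(n)$ for a constant probability of losing nothing. For $G_n$, a constant number of well-chosen ones suffices.

## 5.2 The Inference Rate

The structural uncertainty $SU$ of [11] sums, over all pairs, the number of possibilities that a graph leaves open among $\to$, $\leftarrow$, $\leftrightarrow$ and non-adjacency. Let $\mathcal U$ be the PCG and $\mathcal P$ the full PAG. Let $\mathcal K_0$ record only the non-adjacencies and marks of the two marginal PAGs, with all remaining edges dashed. The inference rate is

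$$IR=\frac{SU(\mathcal K_0)-SU(\mathcal U)}{SU(\mathcal K_0)-SU(\mathcal P)}\in[0,1].$$

We set $IR=1$ when the denominator is zero.

**Corollary 5.2.1.** *For sufficiently large $n$ and $1\le k\le n/2$, the maximum of $\mathbb E\,IR$ over all DAGs on $n$ vertices is $1-\Theta(1/k^2)$.*

**Proof.** In this range, $\rho=\Theta(n^2/k^2)$. The numerator of $1-IR$ is $SU(\mathcal U)-SU(\mathcal P)$. It is at least the number of dashed edges and at most $3\Lambda$.

The denominator lies between $|A||B|$ and $3\binom n2$. By Hoeffding's inequality, $|A||B|\ge3n^2/64$ except with probability $2e^{-n/16}=O(1/k^2)$. Apply Theorems 3.2.1 and 5.1.1. ∎

## 5.3 Conclusions and Future Work

In every Bayesian network, a random split leaves unresolved the $A$–$B$ pairs that follow the last shared variable in a causal order. Our construction shows that, up to a constant factor in expectation, nothing more need be lost. This holds although the competing models may contain arbitrary latent confounders.

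The construction is an extremal example. Its constants are too large to explain the results on benchmark networks, and we make no claim about finite samples.

Three questions remain. The first is the best constant in Theorem 5.1.1. The second is the optimal loss with more than two datasets. The third concerns true models with latent confounders: our bounds match for them when $m\le n/2$, but we do not know whether they can lose $o(\rho)$ pairs when $k=o(n)$.
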